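# A SUBLINEAR BOUND FOR INDECOMPOSABLE VECTORS AND PROXIMITY IN INTEGER PROGRAMS WITH BOUNDED SUBDETERMINANTS

Claude

*Autonomous unpublished manuscript*

Consider an integer linear program of dimension $d$ with $m$ inequalities, whose maximal subdeterminants are at most $\Delta$ in absolute value. A classical argument bounds the entries of its indecomposable vectors (its Graver basis) by $d\Delta$. The same argument bounds the distance from a linear optimum to an integral optimum. In the latter bound the factor $d$ is conjectured to be unnecessary, but its order has not been reduced for general matrices.

We prove that both quantities, measured in the slacks of the inequalities, are $O(\Delta^{9/2}m^{9/10}\log^2 2m)$. For fixed $\Delta$ and a program given by equations and bounds on the variables, this is sublinear in the number of variables. If the only bounds are $x\geqslant0$, the distance from an optimal vertex to an integral optimum is also sublinear in the number of equations. We do not obtain a bound in $\Delta$ alone, and there is no improvement when $m\geqslant d^{10/9}$.

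## 0. Introduction

Graver [10] attached two finite sets to a system of linear constraints. The minimal vectors $M$ suffice to test optimality in the linear program, and the indecomposable vectors $I$ suffice in the integer program. He proposed comparing the two sets in order to measure the difficulty caused by integrality. We ask how much longer a vector of $I$ can be than a vector of $M$.

The finiteness proof in [10, Proposition 4.4] gives a first answer. Write an indecomposable vector as a combination of minimal vectors without cancellation. No coefficient can exceed one, since a minimal vector could then be split off. At most $d$ terms are needed, and each has entries at most $\Delta$, so the entries of the sum are at most $d\Delta$. Cook, Gerards, Schrijver and Tardos [7] bounded the distance between linear and integral optima in the same way. Paat, Weismantel and Weltge [16] conjectured that this distance is bounded by a function of $\Delta$ alone. The general improvement known to us [6] replaces $d$ by $(4d+2)/9$.

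We show that an integral vector can be split off once the *sum* of the coefficients reaches the order $\Delta^{7/2}m^{9/10}\log^2 2m$, even if each coefficient is small (Theorem 4.1). This yields the bound $O(\Delta^{9/2}m^{9/10}\log^2 2m)$ for three quantities, all measured in the slacks of the inequalities:

- the entries of an indecomposable vector (Corollary 4.3);
- the distance from a linear optimum to a nearest integral optimum, when both exist (Corollary 4.4);
- the width, along a suitable constraint, of a domain without integral points whose equations have an integral solution (Corollary 4.6).

Now fix $\Delta$ and consider programs $Ax=\beta$, $x\geqslant0$ with $r$ equations. If there is an integral optimum, then every optimal vertex is within $O(r^{9/10}\log^2 2r)$ of one in the maximum norm, and within $O(r^{19/10}\log^2 2r)$ in the $1$-norm (Corollary 4.5).

An example shows what a proof must use. Take the $2k$ nonnegative integral variables $u_1,\dots,u_k,h_1,\dots,h_{k-1},t$, subject to
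$$2h_i=u_i+u_{i+1},\qquad t=u_1+\dots+u_k .$$
The quantities $u_i$, $2h_i$ and $t$ are sums of consecutive $u$'s, and so are given by a totally unimodular matrix. Hence every minimal vector has entries at most $2$ in absolute value. In an integral solution all the $u_i$ have the same parity. The solution with $u=(1,\dots,1)$ is therefore indecomposable, and it has $t=k$. It is half the sum of the $k$ minimal vectors with $u=2e_i$. Thus no sublinear bound follows from the entries of the minimal vectors alone.

In this example the minimal vectors contribute independent factors $2$ to a subdeterminant, which reaches $2^{k-1}$. In general, a subdeterminant can double at most $\log_2\Delta$ times. In Section 2 we show that when it fails to double, a minimal vector splits into small integral parts, with errors confined to a prescribed set of coordinates. In Section 3 we choose parts of many minimal vectors so that the errors nearly cancel. Section 4 combines these two steps.

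## 1. Notation and definitions

We keep the notation of [10].

$R$, $S$: finite subsets of $\mathbf Z^n$ which together span $\mathbf Q^n$. We take $R$ to be linearly independent.

$D$: the set of $x\in\mathbf Q^n$ with $bx=\beta(b)$ for $b\in R$ and $bx\geqslant\beta(b)$ for $b\in S$. The numbers $\beta(b)$ are integers.

$V$: the solution space of $bx=0$ for $b\in R$. Its dimension is $d$.

$D_{\mathbf Z}$, $V_{\mathbf Z}$: the integral vectors in $D$ and in $V$.

$g$: the gain function, which is to be maximized.

$v'$: the vector $(bv)_{b\in S}$. The map $v\to v'$ is injective on $V$, and it takes $V_{\mathbf Z}$ to a lattice $V'_{\mathbf Z}\subseteq\mathbf Z^S$.

**1.1. Definition.** The *support* of $v\in V$ is $\operatorname{supp}v=\{b\in S: bv\ne0\}$. Two vectors $v,w$ are *compatible* if $(bv)(bw)\geqslant0$ for every $b\in S$. If also $|bw|\leqslant|bv|$ for every $b\in S$, then $v$ *majorizes* $w$.

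A nonzero vector of $V_{\mathbf Z}$ is *minimal* if its components are relatively prime and no nonzero vector of $V$ has strictly smaller support. It is *indecomposable* if the only vectors of $V_{\mathbf Z}$ that it majorizes are itself and $0$. These two classes are $M$ and $I$.

**1.2. Theorem** ([10, Theorem 3.12]). *Every $v\in V$ is a positive linear combination of minimal vectors which are compatible with $v$ and have their supports in $\operatorname{supp}v$.*

The terms of such a combination are pairwise compatible. Taking $S$ to be the unit vectors, we may apply the theorem to any rational subspace.

**1.3. Definition.** Let $J$ be a finite set and let $L\subseteq\mathbf Z^J$ be a lattice of rank $r$. Then $\delta(L)$ is the largest absolute value of an $r\times r$ minor of a matrix whose rows are a basis of $L$. We put $\delta(\{0\})=1$.

This positive integer does not depend on the basis. *Throughout, $\Delta$ is an integer with $\Delta\geqslant2$ and $\Delta\geqslant\delta(V'_{\mathbf Z})$.* The next result shows that the usual bounds on subdeterminants will serve.

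**1.4. Proposition.** *$\delta(V'_{\mathbf Z})$ is at most the largest absolute value of a determinant formed from $R$ and $d$ vectors of $S$. In particular, if $R$ consists of the $r$ rows of $A$, and $S$ consists of unit vectors or their negatives, then $\delta(V'_{\mathbf Z})$ is at most the largest absolute value of an $r\times r$ minor of $A$.*

**Proof.** Extend a basis of $V_{\mathbf Z}$ to a basis of $\mathbf Z^n$. In this basis the matrix formed from $R$ and $d$ vectors of $S$ is block triangular. One diagonal block gives the corresponding minor of $V'_{\mathbf Z}$. The other has a nonzero integral determinant. ∎

We use two results from outside linear programming. A *sunflower* with $q$ petals is a family of $q$ distinct sets whose pairwise intersections all equal the same set, called the *kernel*. The following is the theorem of Alweiss, Lovett, Wu and Zhang [2], in the sharpened form of Bell, Chueluecha and Warnke [5].

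**1.5. Theorem.** *There is an absolute constant $c_0$ such that, for all integers $q,k\geqslant2$, every family of at least $(c_0q\log_2k)^k$ distinct $k$-element sets contains a sunflower with $q$ petals.*

**1.6. Theorem** (Hoeffding [12]). *A sum of independent random variables, with values in intervals of lengths $a_k$, differs from its mean by more than $t\,(\sum a_k^2)^{1/2}$ with probability at most $2e^{-2t^2}$, for every $t>0$.*

**1.7. Definition.** Let $c=\max\{8,6c_0\}$. For a positive integer $m$ put
$$\ell=c\log_2(2m),\qquad F(m)=16\,\Delta^{7/2}\,\ell^{2}\,m^{9/10}.$$

## 2. Splitting minimal vectors

In this section and the next, $L\subseteq\mathbf Z^J$ is a lattice with $\delta(L)\leqslant\Delta$ and $|J|\leqslant m$. The coordinates of a vector $z$ are written $z(j)$, and $\operatorname{supp}z$ is the set of $j$ with $z(j)\neq0$. Inequalities between vectors are read coordinatewise.

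**2.1. Definition.** For $W\subseteq J$, let $L_W$ be the lattice of vectors in $L$ with support in $W$. Let $L/W$ be the image of $L$ when the coordinates in $W$ are deleted. A nonzero $z\in L$ is *elementary* if it generates $L_{\operatorname{supp}z}$.

The elementary vectors of $V'_{\mathbf Z}$ are the images of the minimal vectors.

**2.2. Proposition.** *$\delta(L_W)\,\delta(L/W)\leqslant\delta(L)$ for every $W\subseteq J$.*

**Proof.** A basis of $L_W$, together with preimages of a basis of $L/W$, is a basis of $L$. Choose coordinates in $W$ which attain $\delta(L_W)$, and coordinates outside $W$ which attain $\delta(L/W)$. The resulting minor of $L$ is block triangular, and its absolute value is the stated product. ∎

**2.3. Corollary.** *$\delta(L_W)\leqslant\delta(L)$ for every $W$. Every elementary vector of $L$ has entries at most $\delta(L)$ in absolute value.*

**Proof.** The first assertion follows from Proposition 2.2. For the second, take $W$ to be the support of the vector. ∎

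The next lemma is the integer decomposition property of unimodular systems [4].

**2.4. Lemma.** *Assume that $\delta(L)=1$.*

(1) *If $q$ is a positive integer and $z\in L$ has all its entries in $[0,q]$, then $z$ is a sum of $q$ zero-one vectors of $L$.*

(2) *Every zero-one vector of $L$ is a sum of elementary zero-one vectors with disjoint supports.*

**Proof.** (1) Consider the vectors $y$ in the span of $L$ such that
$$\max\{0,z(j)-q+1\}\leqslant y(j)\leqslant\min\{1,z(j)\}\quad\text{for all }j.$$
They form a polytope containing $z/q$. A vertex $y$ is determined by integral values on $\operatorname{rank}L$ independent coordinates. The minor on these coordinates is $\pm1$, so $y\in L$. Now $y$ is a zero-one vector and $z-y$ has its entries in $[0,q-1]$. Use induction on $q$.

(2) By Theorem 1.2, the support of a nonzero zero-one vector contains the support of a nonnegative elementary vector. The latter is a zero-one vector by Corollary 2.3. Subtract it and repeat. ∎

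**2.5. Lemma.** *Every elementary zero-one vector $e$ of $L/W$ has a preimage in $L$ with entries at most $\Delta$ in absolute value.*

**Proof.** Let $y$ be any preimage of $e$, and put $L'=L_{W\cup\operatorname{supp}e}$. Since $e$ is elementary, a basis of $L_W$ together with $y$ is a basis of $L'$.

Let $P\subseteq W$ be a set of $\operatorname{rank}L_W$ coordinates which attains $\delta_0=\delta(L_W)$. The restriction of $L_W$ to $P$ has index $\delta_0$ in $\mathbf Z^P$. In any coset, take a nonnegative vector with the least coordinate sum, and build it from $0$ by adding one unit vector at a time. The partial sums lie in distinct cosets, since otherwise a block of summands could be omitted. So the coordinate sum is at most $\delta_0-1$. After adding a vector of $L_W$ to $y$, we may therefore assume that
$$\sum_{j\in P}|y(j)|\leqslant\delta_0-1 .$$

Choose $j_0\in\operatorname{supp}e$. The minor of $L'$ on $P\cup\{j_0\}$ is $\pm\delta_0$, and all maximal minors of $L'$ are at most $\Delta$ in absolute value. By Cramer's rule, each coordinate function on $L'$ is a linear combination of those in $P\cup\{j_0\}$, with coefficients at most $\Delta/\delta_0$ in absolute value. Since $y(j_0)=1$, we get $|y(j)|\leqslant(\Delta/\delta_0)\,\delta_0=\Delta$ for every $j$. ∎

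**2.6. Definition.** A set $W\subseteq J$ *absorbs* a vector $z\in L$ if
$$\delta(L_{W\cup\operatorname{supp}z})<2\,\delta(L_W).$$

**2.7. Theorem.** *Let $z\in L$ have its entries in $[0,\Delta]$, and let $W$ absorb $z$. Let $J_0\subseteq J$ and put $s=\sum_{j\in J_0}z(j)$. Then $z=y^1+\dots+y^\Delta$, where the $y^i$ lie in $L$ and*

(1) *$0\leqslant y^i(j)\leqslant z(j)$ for $j\notin W$;*

(2) *$y^i(j)\leqslant1$ for $j\in J_0\setminus W$;*

(3) *$|y^i(j)|\leqslant\Delta(s+1)$ for all $j$;*

(4) *$y^1$ has a positive entry outside $W$, unless $\operatorname{supp}z\subseteq W$.*

**Proof.** Put $L^*=L_{W\cup\operatorname{supp}z}$. Proposition 2.2 gives $\delta(L^*/W)<2$, so $\delta(L^*/W)=1$. By Lemma 2.4 the image of $z$ in $L^*/W$ is a sum $x^1+\dots+x^\Delta$ of zero-one vectors. Number them so that $x^1\ne0$ if the image is nonzero.

For each $i\geqslant2$, write $x^i$ as a sum of elementary zero-one vectors, and retain those whose supports meet $J_0$. Each retained vector contributes at least one to $s$, so at most $s$ are retained in all. Choose their preimages in $L^*$ by Lemma 2.5, and let $y^i$ be the sum of the preimages that belong to $x^i$. Finally put $y^1=z-y^2-\dots-y^\Delta$. This gives (3).

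Outside $W$, the vector $y^1$ is the sum of $x^1$ and the elementary vectors that were not retained. The latter are nonnegative and vanish on $J_0$. Statements (1), (2) and (4) follow. ∎

The parts $y^i$ may have negative entries in $W$. These are the errors which must now be made to cancel.

## 3. Selecting and balancing

We first select many vectors that can be used together.

**3.1. Lemma.** *Let $v=\sum\alpha_iv_i$, where the $v_i\in L$ have their entries in $[0,\Delta]$, the $\alpha_i$ are positive real numbers, and $K=\sum\alpha_i\leqslant m$. Put $J_0=\{j:v(j)<2\Delta\}$. Then there is a list $(z_k)_{k\in A_0}$ of vectors taken from the $v_i$, with repetitions allowed, such that*

(1) *$K^2/(64\Delta^2m)\leqslant|A_0|\leqslant m$;*

(2) *each $j\in J_0$ lies in $\operatorname{supp}z_k$ for at most one $k$;*

(3) *$\sum_kz_k(j)\leqslant v(j)$ for $j\notin J_0$;*

(4) *$\sum_{j\in J_0}z_k(j)\leqslant8\Delta m/K$ for every $k$.*

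**Proof.** Put $\rho=K/(32\Delta^2m)$, so that $\rho\leqslant\frac14$. Draw $\lceil\rho K\rceil\leqslant m$ vectors independently, taking $v_i$ with probability $\alpha_i/K$. Fix one draw $z$, and let $T$ be the sum of the other draws. Then $T$ is independent of $z$, and
$$\Pr[z(j)>0]\leqslant \mathbf E\,z(j)=v(j)/K,\qquad \mathbf E\,T(j)\leqslant\rho v(j),\qquad\operatorname{Var}T(j)\leqslant\Delta\rho v(j).$$

Say that $z$ *fails at* $j\in J_0$ if $z(j)>0$ and $T(j)>0$. This has probability at most $\rho v(j)^2/K\leqslant4\Delta^2\rho/K$.

Say that $z$ *fails at* $j\notin J_0$ if $z(j)>0$ and $T(j)>v(j)/2$. By Chebyshev's inequality this has probability at most
$$\frac{v(j)}K\cdot\frac{\Delta\rho v(j)}{(v(j)/4)^2}=\frac{16\Delta\rho}K\leqslant\frac{8\Delta^2\rho}K .$$

Thus $z$ fails somewhere with probability at most $8\Delta^2\rho m/K=\frac14$. The sum in (4) has mean at most $2\Delta m/K$, so $z$ violates (4) with probability at most $\frac14$.

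Hence in some outcome at least half of the draws fail nowhere and satisfy (4). Keep these draws. Then (1), (2) and (4) hold. For $j\notin J_0$ their sum at $j$ is at most $v(j)/2+\Delta\leqslant v(j)$, which is (3). ∎

For $B\subseteq A_0$, write $z_B=\sum_{k\in B}z_k$, and let $n_B(j)$ be the number of $k\in B$ with $z_k(j)\ne0$. We need a single set $W$ that absorbs all our vectors. We also need to be able to choose it so that few of its coordinates are rarely used by a prescribed half of the list.

**3.2. Lemma.** *Let $(z_k)_{k\in A_0}$ be a nonempty finite list of vectors in $L$. There is a set $A\subseteq A_0$, of size $N\geqslant|A_0|/\Delta^2$, with the following property. For every $B\subseteq A$ with $|B|\geqslant N/2$ there is a set $W\subseteq J$ such that*

(1) *$W$ absorbs $z_k$ for every $k\in A$;*

(2) *for every $\tau>0$, at most $(4m\tau/N)\log_2\Delta$ coordinates $j\in W$ have $n_B(j)\leqslant\tau$.*

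**Proof.** For $X\subseteq A_0$, let $\delta_t(X)$ be the largest value of $\delta(L_W)$, where $W$ is the union of the supports of at most $t$ vectors indexed by $X$. Thus $1\leqslant\delta_t(X)\leqslant\Delta$.

Start with $A=A_0$ and $t=\lfloor\log_2\Delta\rfloor+1$. If some $X\subseteq A$ has $|X|\geqslant|A|/4$ and $2\delta_{t-1}(X)\leqslant\delta_t(A)$, replace $(A,t)$ by $(X,t-1)$, and repeat. Each replacement at least halves $\delta_t(A)$, so there are at most $\lfloor\log_2\Delta\rfloor$ replacements. At the end we have $t\geqslant1$, $N=|A|\geqslant|A_0|/\Delta^2$, and
$$\delta_t(A)<2\,\delta_{t-1}(X)\quad\text{for every }X\subseteq A\text{ with }|X|\geqslant N/4 .$$

Now let $B$ be given. Assign to $k\in B$ the weight $\sum_{j\in\operatorname{supp}z_k}1/n_B(j)$. The weights add up to at most $m$. So the set $X$ of indices of weight at most $2m/|B|$ has $|X|\geqslant|B|/2\geqslant N/4$. Let $W$ attain $\delta_{t-1}(X)$. For every $k\in A$,
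$$\delta(L_{W\cup\operatorname{supp}z_k})\leqslant\delta_t(A)<2\,\delta(L_W),$$
which proves (1). Since $t-1\leqslant\log_2\Delta$ and $2m/|B|\leqslant4m/N$, we have $\sum_{j\in W}1/n_B(j)\leqslant(4m/N)\log_2\Delta$. This implies (2). ∎

The last lemma chooses one part from each vector of a large sublist. The chosen parts add up to nearly the fraction $1/\Delta$ of that sublist, and to exactly this fraction on a prescribed set $E$.

**3.3. Lemma.** *Assume that $\Delta\leqslant m$. Let $X$ be a set of $\nu\leqslant m$ indices. For $k\in X$ let $z_k=y_k^1+\dots+y_k^\Delta$, where the $y^i_k\in\mathbf Z^J$ have entries at most $m$ in absolute value. Put*
$$\sigma(j)=\Big(\sum_{k\in X}\max_i\,y_k^i(j)^2\Big)^{1/2}.$$
*Let $E\subseteq J$ satisfy $(|E|+1)\Delta^3\ell^3\leqslant\nu$. Then there are disjoint nonempty sets $X_1,\dots,X_\Delta\subseteq X$ whose union $G$ has at least $\nu/(\Delta\ell^2)$ elements, such that the vector $y=\sum_i\sum_{k\in X_i}y_k^i$ satisfies*

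(1) *$y(j)=z_G(j)/\Delta$ for $j\in E$;*

(2) *$|y(j)-z_G(j)/\Delta|\leqslant\Delta\ell\,\sigma(j)$ for all $j$.*

**Proof.** Put $a=\lceil\nu/(\Delta^2\ell^2)\rceil$. Then
$$(|E|+1)\Delta\ell\leqslant a\leqslant2\nu/(\Delta^2\ell^2).$$
For $Z\subseteq X$ put $Y^i(Z)=\sum_{k\in Z}y^i_k$. Call $Z$ *typical* if, for all $i$ and $j$, the vectors $Y^i(Z)$ and $(2a/\nu)Y^i(X)$ differ by at most $\ell\sigma(j)/2$ in coordinate $j$.

Form a random $Z$ by including each index independently with probability $2a/\nu$. By Theorem 1.6 it is atypical with probability at most $2\Delta m\,e^{-\ell^2/2}$. Its most likely size is $2a$, which therefore has probability at least $1/(\nu+1)$. So the proportion of atypical sets among the $2a$-subsets of $X$ is at most $4m^3e^{-\ell^2/2}\leqslant\frac12$.

Each coordinate of $Y^i(Z)$ takes at most $2m^2+1\leqslant2^\ell$ values. Hence there is a family $\mathcal F$ of typical $2a$-sets on which the restrictions to $E$ of $Y^1,\dots,Y^\Delta$ are all constant, and
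$$|\mathcal F|\geqslant2^{-1-\Delta|E|\ell}\binom\nu{2a}\geqslant2^{-a}\binom\nu{2a}.$$

The proportion of $2a$-sets that meet a given one in at least $a$ elements is at most
$$\binom{2a}a\Big(\frac{2a}\nu\Big)^a\leqslant\Big(\frac{16}{\Delta^2\ell^2}\Big)^a .$$
A greedy choice therefore gives at least $(\Delta^2\ell^2/32)^a$ members of $\mathcal F$, any two of which share fewer than $a$ elements. This number is at least
$$(\Delta\ell/6)^{2a}\geqslant(c_0\Delta\log_22a)^{2a}.$$
By Theorem 1.5, some $\Delta$ of these sets form a sunflower. Remove its kernel to obtain $X_1,\dots,X_\Delta$. The kernel has fewer than $a$ elements, so each $X_i$ has more than $a$, and $|G|\geqslant\Delta a\geqslant\nu/(\Delta\ell^2)$.

Removing the kernel does not change the differences $Y^i(X_i)-Y^i(X_h)$. Each of them therefore vanishes on $E$, and has absolute value at most $\ell\sigma(j)$ in coordinate $j$. Both conclusions now follow from the identity
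$$y-\frac1\Delta z_G=\frac1\Delta\sum_{i=1}^\Delta\sum_{h=1}^\Delta\big(Y^i(X_i)-Y^i(X_h)\big).\qquad∎$$

## 4. Bounds for the universal integral test set

**4.1. Theorem.** *Let $v=\sum\alpha_iv_i$, where the $v_i\in M$ are pairwise compatible and the $\alpha_i$ are positive. Assume that $|\operatorname{supp}v|\leqslant m$ and $\sum\alpha_i\geqslant F(m)$. Then there is a nonzero $w\in V_{\mathbf Z}$ such that*

(1) *$w$ is compatible with $v$;*

(2) *$|bw|\leqslant\lceil|bv|\rceil$ for every $b\in S$;*

(3) *$bw\ne0$ for every $b$ that lies in the supports of all the $v_i$.*

We shall apply Lemma 3.3 repeatedly. The errors are made to vanish on the rarely used coordinates of $W$. On its other coordinates they are outweighed by the many positive terms present there. The difficulty is that the vectors left over at the end might be the very ones that supply those terms. For this reason $W$ is changed once, after half of the vectors have been used.

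**Proof.** Put $J=\operatorname{supp}v$. Pass to the vectors $v'$, and reverse the signs of coordinates so that all the $v_i$ are nonnegative. Let $L\subseteq\mathbf Z^J$ be the lattice of vectors in $V'_{\mathbf Z}$ with support in $J$. By Corollary 2.3 we have $\delta(L)\leqslant\Delta$, and the $v_i$ have their entries in $[0,\Delta]$. We seek a nonzero $w\in L$ with $0\leqslant w(j)\leqslant\lceil v(j)\rceil$ for all $j$, which is positive on the common support of the $v_i$.

Put $K=F(m)$, and suppose first that $K\geqslant m$. Maximize the coefficient sum over all nonnegative representations of $v$ by the given $v_i$. A basic optimal solution has at most $m$ nonzero coefficients, so one of them is at least $1$. The corresponding $v_i$ serves as $w$.

Assume from now on that $K<m$, which implies $\Delta<m$. Scaling $v$ down by a real factor only strengthens (2), so we may assume that $\sum\alpha_i=K$. Take $J_0$ and $(z_k)$ from Lemma 3.1, and then take $A$ from Lemma 3.2. Thus
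$$\frac{K^2}{64\Delta^4m}\leqslant N=|A|\leqslant m .$$
Define
$$H=\frac{9\Delta^2m}K,\qquad\gamma=\frac N{m\Delta^3\ell^4},\qquad\nu_0=\frac{\gamma N}4 .$$
We have $1\leqslant H\leqslant m$ and $\gamma\leqslant1$. By Lemma 3.1(4), the parts into which Theorem 2.7 splits any $z_k$ have entries at most $H$ in absolute value. Since $K^{10}=2^{40}\Delta^{35}\ell^{20}m^9$,
$$\gamma^3N\geqslant\frac{K^8}{2^{24}\Delta^{25}\ell^{12}m^7}=\frac{2^{16}\Delta^{10}\ell^8m^2}{K^2}>32\,\Delta^6\ell^8H^2.\tag{$*$}$$
In particular $\nu_0>2\Delta^3\ell^3$.

*The construction.* We proceed in rounds. Let $X$ be the set of indices not yet used, and put $\nu=|X|$. Initially $X=A$. We stop as soon as $\nu\leqslant\nu_0$.

While $\nu>N/2$, we take $B=A$. At the first moment when $\nu\leqslant N/2$, we redefine $B$ to be the set of indices used so far, and keep it fixed from then on. In both stages $|B|\geqslant N/2$, and we let $W$ be the set that Lemma 3.2 assigns to $B$.

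In each round, split every $z_k$ with $k\in X$ by Theorem 2.7, using the current $W$. Put
$$E=\{j\in W:n_B(j)\leqslant\gamma\nu\}.$$
By Lemma 3.2(2) and the inequality $\ell\geqslant8\log_2\Delta$,
$$|E|\leqslant\frac{4\nu\log_2\Delta}{\Delta^3\ell^4}\leqslant\frac\nu{2\Delta^3\ell^3}.$$
Since also $\nu>\nu_0>2\Delta^3\ell^3$, Lemma 3.3 applies. It gives a set $G\subseteq X$ and a vector $y\in L$. We mark the indices of $G$ as used, and call $y$ the *contribution* of the round.

Each round uses at least the fraction $1/(\Delta\ell^2)$ of $X$. So there are at most $1+\Delta\ell^2\ln m\leqslant\Delta\ell^3$ rounds. Let $w$ be the sum of their contributions, let $C$ be the set of all indices used, and put $\lambda(j)=n_C(j)$. At most $\nu_0$ indices of $A$ lie outside $C$.

*Coordinates that can receive a negative contribution.* We claim that, in every round,
$$j\in W\setminus E\quad\text{implies}\quad\lambda(j)>\gamma\nu/2.\tag{$**$}$$
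In the first stage $n_A(j)>\gamma\nu$, and $\nu_0<\gamma\nu/2$ because $\nu>N/2$. Hence $\lambda(j)\geqslant n_A(j)-\nu_0>\gamma\nu/2$. In the second stage $B\subseteq C$, so $\lambda(j)\geqslant n_B(j)>\gamma\nu$.

Call $j$ *heavy* if $\lambda(j)\geqslant\gamma\nu_0/2$, and *light* otherwise.

*Light coordinates.* Let $j$ be light. By $(**)$, in every round either $j\notin W$ or $j\in E$. In the first case Theorem 2.7(1) gives $0\leqslant y(j)\leqslant z_G(j)$. In the second case $y(j)=z_G(j)/\Delta$, so the same inequalities hold. Thus $0\leqslant w(j)\leqslant z_C(j)$.

If $j\notin J_0$, then $w(j)\leqslant v(j)$ by Lemma 3.1(3). If $j\in J_0$, at most one $z_k$ is nonzero at $j$, so at most one round contributes there. Its contribution is at most $1$: by Theorem 2.7(2) in the first case, and because $z_k(j)\leqslant\Delta$ in the second. Hence $w(j)\leqslant1\leqslant\lceil v(j)\rceil$.

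*Heavy coordinates.* Let $j$ be heavy, and write $\lambda=\lambda(j)$. By $(*)$,
$$\gamma\lambda\geqslant\gamma^3N/8>4\Delta^6\ell^8H^2 .$$
In particular $\lambda>1$, so $j\notin J_0$. Consider any round.

- If $j\in E$, then $y(j)=z_G(j)/\Delta$.
- If $j\in W\setminus E$, then $\sigma(j)^2\leqslant H^2\nu\leqslant2H^2\lambda/\gamma$, by $(**)$.
- If $j\notin W$, only those $k$ with $z_k(j)\ne0$ contribute to $\sigma(j)$. Hence $\sigma(j)^2\leqslant H^2(\lambda+\nu_0)\leqslant3H^2\lambda/\gamma$.

In each case Lemma 3.3 gives $|y(j)-z_G(j)/\Delta|\leqslant2\Delta\ell H\sqrt{\lambda/\gamma}$. Summing over the rounds, we obtain
$$\Big|w(j)-\frac{z_C(j)}\Delta\Big|\leqslant2\Delta^2\ell^4H\sqrt{\lambda/\gamma}<\frac\lambda\Delta\leqslant\frac{z_C(j)}\Delta .$$
Therefore $0<w(j)<2z_C(j)/\Delta\leqslant z_C(j)\leqslant v(j)$.

This proves (1) and (2). A coordinate in the common support of the $v_i$ has $\lambda(j)=|C|\geqslant3N/4$ and so is heavy, which proves (3).

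It remains to show that $w\ne0$. This is clear if some coordinate is heavy. Otherwise all contributions are nonnegative, and $E=W$ in every round. Take an index $k$ in the set $X_1$ of the first round. If $\operatorname{supp}z_k\subseteq W$, the contribution of that round is positive on $\operatorname{supp}z_k$, by Lemma 3.3(1). If not, it is positive somewhere outside $W$, by Theorem 2.7(1) and (4). ∎

**4.2. Corollary.** *Let $v\in V$ have $|\operatorname{supp}v|\leqslant m$, and assume that $|b_0v|\geqslant2\Delta F(m)$ for some $b_0\in S$. Then some $w\in V_{\mathbf Z}$ satisfies* (1) *and* (2) *of Theorem* 4.1, *together with $0<|b_0w|<|b_0v|$.*

**Proof.** Decompose $v/2$ by Theorem 1.2, and keep the terms whose supports contain $b_0$. By Corollary 2.3 their coefficients add up to at least $|b_0v|/(2\Delta)\geqslant F(m)$. Apply Theorem 4.1 to their sum. The resulting $w$ satisfies (1) and (2) for $v$, and $0<|b_0w|\leqslant\lceil|b_0v|/2\rceil<|b_0v|$. ∎

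**4.3. Corollary.** *Let $v\in I$ have $|\operatorname{supp}v|\leqslant m$. Then $|bv|<2\Delta F(m)$ for every $b\in S$. Moreover, whenever $v$ is written as a positive combination of pairwise compatible minimal vectors, the coefficients add up to less than $2F(m)$.*

**Proof.** If the first assertion failed, Corollary 4.2 would give an integral vector, different from $0$ and $v$, which is majorized by $v$.

Suppose that the coefficients add up to at least $2F(m)$. If $|bv|\geqslant2$ for some $b$, apply Theorem 4.1 to $v/2$. Otherwise choose any $b\in\operatorname{supp}v$ and discard the terms whose supports contain $b$. Their coefficients add up to at most $1$, so Theorem 4.1 applies to the remaining sum. In both cases we obtain a nonzero $w\in V_{\mathbf Z}$ majorized by $v$, with $|bw|<|bv|$. This contradicts $v\in I$. ∎

The remaining applications rest on two observations. Let $x\in D$, let $z$ be an integral solution of the equations, and let $w\in V_{\mathbf Z}$ satisfy (1) and (2) of Theorem 4.1 for $v=x-z$.

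(a) *If $z$ satisfies the inequality belonging to $b\in S$, then so does $z+w$.* This is clear when $bw\geqslant0$. When $bw<0$, we have $b(z+w)\geqslant bz+\lfloor bv\rfloor=\lfloor bx\rfloor\geqslant\beta(b)$.

(b) *If $z\in D$ and $x$ is optimal in $D$, then $gw\geqslant0$.* Indeed, $bw>0$ implies $bx>bz\geqslant\beta(b)$. So $x-\epsilon w\in D$ for all small $\epsilon>0$.

**4.4. Corollary.** *Let $m=|S|$. If $x$ is optimal in $D$ and an integral optimum exists, then there is an integral optimum $z$ with $|b(x-z)|<2\Delta F(m)$ for every $b\in S$.*

**Proof.** Among the integral optima choose $z$ to minimize $\sum_{b\in S}\lceil|b(x-z)|\rceil$. Suppose that the bound fails at $b_0$, and take $w$ from Corollary 4.2 with $v=x-z$. By (a) and (b), $z+w$ is an integral optimum.

For $b\in\operatorname{supp}v$ we have $|b(v-w)|\leqslant\max\{1,|bv|\}$, and for all other $b$ we have $bw=0$. So no term of the sum increases when $z$ is replaced by $z+w$. The term of $b_0$ decreases by at least one, a contradiction. ∎

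For $A\in\mathbf Z^{r\times n}$ of rank $r$, we use the following result of [1]: if an integer program with constraints $Ax=\beta$, $x\geqslant0$ has an optimum, then it has one with at most $r+\log_2\sqrt{\det AA^T}$ nonzero components.

**4.5. Corollary.** *Let $D=\{x:Ax=\beta,\ x\geqslant0\}$, where $A\in\mathbf Z^{r\times n}$ has rank $r$, its $r\times r$ minors are at most $\Delta$ in absolute value, and $\beta$ is integral. Put $m=\lceil4r+2\log_2\Delta\rceil$. If $x$ is an optimal vertex of $D$ and an integral optimum exists, then there is an integral optimum $z$ with*
$$\|x-z\|_\infty<2\Delta F(m),\qquad\|x-z\|_1<2m\Delta F(m).$$

**Proof.** Among the integral optima, choose $z$ so that its components outside $\operatorname{supp}x$ are lexicographically least. The columns in $\operatorname{supp}x$ are independent, so $z$ is unique. Being a lexicographic optimum, it is a vertex of the convex hull of $D_{\mathbf Z}$. Hence it is the only integral optimum of some gain function.

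Let $z$ have $p$ nonzero components. Apply the result of [1], with that gain function, to the columns in $\operatorname{supp}z$ together with $r$ independent columns of $A$. This submatrix has at most $2^{p+r}$ maximal minors, so the Cauchy–Binet formula gives
$$p\leqslant r+\tfrac12(p+r)+\log_2\Delta .$$
Thus $p\leqslant3r+2\log_2\Delta$, and $v=x-z$ has at most $m$ nonzero components.

Suppose that $\|v\|_\infty\geqslant2\Delta F(m)$, and take $w$ from Corollary 4.2. By (a) and (b), $z+w$ is an integral optimum. Outside $\operatorname{supp}x$ we have $w\leqslant0$. Moreover $w$ does not vanish identically there, since $w\ne0$ and the columns in $\operatorname{supp}x$ are independent. This contradicts the choice of $z$. The second inequality follows from the first. ∎

**4.6. Corollary.** *Let $m=|S|$. Assume that the equations have an integral solution, that $D\ne\emptyset$, and that $D_{\mathbf Z}=\emptyset$. Then some $b_0\in S$, not orthogonal to $V$, satisfies*
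$$0\leqslant b_0x-\beta(b_0)<2\Delta F(m)\quad\text{for all }x\in D .$$

**Proof.** Let $S'\subset S$ be a maximal set whose inequalities, together with the equations, have an integral solution. Take $b_0\in S\setminus S'$. Every such solution has $b_0z<\beta(b_0)$, so there is one, $z$, which maximizes $b_0z$.

For $x\in D$ we have $b_0(x-z)>0$, so $b_0$ is not orthogonal to $V$. If $b_0(x-z)\geqslant2\Delta F(m)$, then Corollary 4.2 and (a) give another such solution $z+w$ with $b_0w>0$. This is impossible, and so $b_0x-\beta(b_0)<b_0(x-z)<2\Delta F(m)$. ∎

## 5. Conclusions and comments

The closest earlier results are the linear bounds of Cook, Gerards, Schrijver and Tardos [7], and of Celaya, Kuhlmann, Paat and Weismantel [6]. The latter authors treat both proximity and width along a constraint. The exchange argument in Corollary 4.4 is that of [7], and the connection between proximity and width follows [6]. Henk, Kuhlmann and Weismantel [11] study whether widths, and the coefficient sums of Hilbert basis elements, can be bounded independently of the dimension.

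Bounds independent of the dimension are known under extra hypotheses. These include bimodular matrices [17], simplices [11], totally unimodular systems with a congruence [15], and totally unimodular systems with boundedly many extra rows [3]. To our knowledge, no earlier bound is sublinear for arbitrary matrices with a fixed $\Delta\geqslant3$.

For programs with few equations there are the bounds of Eisenbrand and Weismantel [8] and of Kuhlmann and Xu [13]. Our results concern the opposite range, where the number of equations is large and $\Delta$ is small. The use of sparse optima in Corollary 4.5 is due to Lee, Paat, Stallknecht and Xu [14]. Combined with [7], it gives the orders $r$ and $r^2$ in the two norms for fixed $\Delta$.

Two ideas in our proofs are borrowed. The coset argument in Lemma 2.5 is the standard one for Gomory's group problem. The use of sunflowers to find disjoint sets with equal sums goes back to Erdős and Sárközy [9]. Applied to all coordinates at once, that argument needs more vectors than there are coordinates. The gain here comes from the absorbing set $W$, which confines the errors, and from demanding exact cancellation only on its rarely used coordinates.

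We have not settled the conjecture of [16]. Our constants are large, and our dependence on $\Delta$ is worse than the classical one. The bound also depends on the number of inequalities, and it improves on $d\Delta$ only when $d>2F(m)$. We do not know whether an $o(d)$ bound holds for fixed $\Delta$ and arbitrarily many inequalities.

Finally, Corollary 4.3 bears on the comparison of $I$ with $M$ proposed in [10]. In the example of Section 0, the minimal vectors have entries at most $2$, and yet an indecomposable vector has an entry equal to half the number of inequalities. The corollary shows that such behaviour forces large determinants. If an indecomposable vector has an entry of at least $\epsilon m$, where $\epsilon>0$ is fixed, then $\Delta\geqslant m^{1/45-o(1)}$.

## References

[1] I. Aliev, J.A. De Loera, F. Eisenbrand, T. Oertel and R. Weismantel, "The support of integer optimal solutions", *SIAM Journal on Optimization* 28 (2018) 2152–2157.

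[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma", *Annals of Mathematics* 194 (2021) 795–815.

[3] M. Aprile, S. Fiorini, G. Joret, S. Kober, M.T. Seweryn, S. Weltge and Y. Yuditsky, "Integer programs with nearly totally unimodular matrices: the cographic case", Proceedings of the ACM–SIAM Symposium on Discrete Algorithms (2025).

[4] S. Baum and L.E. Trotter, Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems", in: *Optimization and operations research* (Springer, Berlin, 1978) 15–23.

[5] T. Bell, S. Chueluecha and L. Warnke, "Note on sunflowers", *Discrete Mathematics* 344 (2021) 112367.

[6] M. Celaya, S. Kuhlmann, J. Paat and R. Weismantel, "Proximity and flatness bounds for linear integer optimization", *Mathematics of Operations Research* 49 (2024).

[7] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming* 34 (1986) 251–264.

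[8] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma", *ACM Transactions on Algorithms* 16 (2020), Article 5.

[9] P. Erdős and A. Sárközy, "Arithmetic progressions in subset sums", *Discrete Mathematics* 102 (1992) 249–264.

[10] J.E. Graver, "On the foundations of linear and integer linear programming I", *Mathematical Programming* 8 (1975) 207–226.

[11] M. Henk, S. Kuhlmann and R. Weismantel, "On lattice width of lattice-free polyhedra and height of Hilbert bases", *SIAM Journal on Discrete Mathematics* 36 (2022) 1918–1942.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *Journal of the American Statistical Association* 58 (1963) 13–30.

[13] S. Kuhlmann and L. Xu, "Sharp proximity bounds for integer programs with few rows", arXiv:2611.14052 (2026).

[14] J. Lee, J. Paat, I. Stallknecht and L. Xu, "Improving proximity bounds using sparsity", Proceedings of the International Symposium on Combinatorial Optimization (2020) 115–127.

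[15] M. Nägele, R. Santiago and R. Zenklusen, "Congruency-constrained TU problems beyond the bimodular case", Proceedings of the ACM–SIAM Symposium on Discrete Algorithms (2022).

[16] J. Paat, R. Weismantel and S. Weltge, "Distances between optimal solutions of mixed-integer programs", *Mathematical Programming* 179 (2020) 455–468.

[17] S.I. Veselov and A.J. Chirkov, "Integer program with bimodular matrix", *Discrete Optimization* 6 (2009) 220–222.
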